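# Learning Morphology without Alignment in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A student is shown lexical words and must predict their images under an unknown homomorphism. The words are chosen by an adversary, and the student is never told which part of the output came from which letter. For $n$ letters and words of length at most $k$, Itai's algorithm has cost of order $k^n$.

It is shown that if insertions and runs of deletions are of bounded length, the number of errors and the computation time can both be reduced to $n^{2^{O(\sqrt{\log k})}}$. For words of polynomial length this is $2^{n^{o(1)}}$. The algorithm uses polynomials of degree $2^{O(\sqrt{\log k})}$, and a matching lower bound is proved for that approach. The result extends to all rules conditioned on a bounded lexical context. Rules conditioned on one letter of surface context are as hard to learn as Boolean formulas.

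## 1 Introduction

When morphemes are joined into a word, letters may be added, changed or lost. Thus *stop+ed* is written *stopped*, and *bake+ing* is written *baking*. Someone learning the language may know the morphemes and see the finished word. Nobody tells them which letters of the one correspond to which letters of the other.

Itai [10] studied this problem by combining Koskenniemi's Two Level Morphology [14] with Littlestone's bounded error model [16]. Since general transducers are hard to learn, he turned to transducers with one state, that is, to homomorphisms. For a one letter output alphabet he found that "practice makes good": it is NP-complete to decide whether the data leave the next answer ambiguous, yet a student who accepts a few extra errors needs only linear algebra. For larger output alphabets his algorithm makes $O(k^n)$ errors, where $n$ is the number of letters and $k$ is the length of the longest example. He asked for better methods for this case, and above all for natural linguistic restrictions that make learning tractable.

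The exponent $n$ is a serious obstacle. To express a rule that depends on context, one treats each letter in each context as a separate letter, and so $n$ is large. There are efficient algorithms for subsequential transducers [17], for strictly local ones [5], and for those of known structure [11]. Their guarantees, however, assume that the data contain a characteristic sample, which an adversary need not supply. To our knowledge no subexponential algorithm was known for arbitrary examples of polynomial length, even when every letter has an image of length one or two.

We give such an algorithm. Its cost depends on the *distortion* $\rho$, which measures how unevenly the homomorphism stretches the examples. The distortion is constant if images and runs of erased letters have bounded length. This is a natural restriction, and unrestricted insertion and deletion were already identified by Barton [3] as a source of complexity in the two level model. The number of errors and the time per round are at most
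$$n^{\sqrt{\rho}\cdot 2^{O(\sqrt{\log k})}}.$$
The exponent is independent of the alphabets, and for constant $\rho$ it grows more slowly than any power of $k$. Nothing is assumed about the distribution of the examples or about repetitions in them.

The student never looks for an alignment. We define numerical statistics of a word from which the word can be recovered. For a fixed lexical word, each statistic is close to a polynomial of low degree in the unknown homomorphism. The student can therefore learn to predict the statistics by a linear method, much as Itai's student learns to predict the length.

Low degree polynomials are a standard tool in learning; see for example [13]. The obvious statistics here are counts of subsequences, for which the theorem of Krasikov and Roditty [15] gives degree $O(\sqrt k)$. Our statistics are built instead by taking products at larger and larger scales. That idea is due to Burudgunte, Valiant and Wang [4], who used it to reconstruct a string from randomly shortened copies. It was refined and made algorithmic in [18], and our Lemma 1 is a variant of the main step of these papers. In their problem the string is fixed and deletions follow a known probability law. In ours the word changes in every round and the alignment is chosen by an adversary. The main new step is Lemma 3, which expresses the statistics by polynomials that are valid for all alignments at once. Lemma 2 supplies a decoder for statistics of this restricted form.

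Section 2 fixes the model. Section 3 gives the algorithm and shows that its degree is essentially optimal. Section 4 treats transducers with more than one state, and Section 5 lists what remains open.

## 2 The Model

We first describe the transformations and then the learning game. Throughout, $\log$ is to base 2.

### 2.1 Homomorphisms and Distortion

Lexical words are written over an alphabet $\Sigma$ and surface words over an alphabet $\Gamma$. A *homomorphism* $h:\Sigma^*\to\Gamma^*$ satisfies $h(c_1\cdots c_m)=h(c_1)\cdots h(c_m)$. The image of a letter may be empty, in which case the letter is *erased*.

We say that $h$ has *distortion at most* $\rho\ge1$ on a set of lexical words if there is a *rate* $\theta>0$ such that every factor (contiguous subword) $u$ of these words satisfies
$$\theta|u|-1\;\le\;|h(u)|\;\le\;\rho\,(\theta|u|+1).\tag{1}$$

**Example 1:** *Suppose all images have length at most $b$, and no lexical word contains $e$ consecutive erased letters. Then (1) holds with $\theta=1/e$ and $\rho=be$.*

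*If all images have length between $b_1\ge1$ and $b_2$, then (1) holds with $\theta=b_1$ and $\rho=b_2/b_1$.*

*If all lexical and surface words have length at most $k$, then (1) holds for any $h$, with $\theta=1/k$ and $\rho=k$. We may therefore always assume that $\rho\le k$.* □

### 2.2 Counting Errors

The teacher fixes a transformation. In each round it presents a lexical word of its choice, the student answers with a surface word, and the correct word is then revealed. An answer that differs from the correct word in any way is an *error*. As in [10], the student's answers need not come from a homomorphism.

We say that a class is learned *at cost* $B$ if a deterministic student makes at most $B$ errors in total and spends time at most $B$ on each round. By the usual conversion, such a student gives a PAC learner for every distribution, at a cost polynomial in $B$ and in the accuracy and confidence parameters.

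## 3 Learning Homomorphisms

**Theorem 1:** *Let $n,k\ge2$. Suppose that $|\Sigma|,|\Gamma|\le n$, that all lexical and surface words in the training sequence have length at most $k$, and that the homomorphism has distortion at most $\rho$ on this sequence. Then it can be learned at cost*
$$n^{\sqrt{\rho}\cdot 2^{O(\sqrt{\log k})}}.$$

The proof occupies Sections 3.1–3.5. Until its end we assume that the student knows $k$, $\rho$ and $\theta$.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. We shall twice use the polynomial
$$T_q(p)=\sum_{l\ge 0.95q}\binom ql p^l(1-p)^{q-l}.$$
It maps $[0,1]$ into itself. On that interval Hoeffding's inequality gives
$$T_q(p)\ge1-e^{-q/400}\ \text{ if } p\ge0.99,\qquad T_q(p)\le e^{-q/400}\ \text{ if } p\le0.9.\tag{2}$$

### 3.1 Moving a Difference to a Larger Scale

Let $D$ be a bounded sequence on $\mathbb Z$ that vanishes on the negative integers. Put $\widehat D(s)=\sum_{x\ge0}D(x)e^{-sx}$, and
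$$\|D\|_\sigma=\max\{|\widehat D(s)| : 1/\sigma\le \operatorname{Re}s\le 8/\sigma,\ |\operatorname{Im}s|\le1/\sigma\}.$$
This measures how visible $D$ is at resolution $\sigma$.

A *delay vector* is a tuple $t=(t_1,\dots,t_r)$ of nonnegative integers with $2\le r\le4$. For a sequence $a$ we write $a^t(x)=a(x-t_1)\cdots a(x-t_r)$.

The next lemma is a variant of the multiscale step of [4, 18]. We need it for arbitrary bounded sequences and plain delays, so we include a proof. Steps 1 and 3 are as in [18, Section 3], and a polynomial window replaces the Gaussian used there.

**Lemma 1:** *There is an integer constant $C\ge12$ with the following property. Let $1\le\sigma\le\tau$ be integers and let $E\ge C+\ln\tau$. Suppose $a,b:\mathbb Z\to[0,1]$ agree on the negative integers, and $\|a-b\|_\sigma\ge e^{-E}$. Then some delay vector $t$ with entries at most $CE\tau$ satisfies $\|a^t-b^t\|_\tau\ge e^{-CE}$.*

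**Proof:** Let $q=\lceil10^7E\rceil$, $\lambda=1/(q\tau)$, $\varepsilon_0=e^{-q/400}$ and $M=24/\lambda$. If $C$ is large, then $M\le e^{2E}$.

The polynomial $Q(z)=T_q(1-(1-z)^2)$ has degree at most $2q$ and weight at most $7^q$. It is divisible by $z^{\lceil0.95q\rceil}$. Writing $z=e^{-\lambda x}$, define the window $\chi(x)=Q(z)$ if $z\le2$, and $\chi(x)=0$ otherwise.

Markov's inequality gives $\chi\le3z$, so $\sum_x\chi(x)\le M$. Call $x$ *remote* if $|1-z|\ge1/3$. For remote $x$, (2) gives $\chi\le\varepsilon_0$, and hence $\chi\le\sqrt{3\varepsilon_0z}$. So the sum of $\chi$ over the remote points is at most $M\sqrt{\varepsilon_0}$.

For real $\omega$ let
$$A(\omega)=\sum_xa(x)\chi(x)e^{-\mathrm i\omega x},\qquad B(\omega)=\sum_xb(x)\chi(x)e^{-\mathrm i\omega x}.$$
Both have modulus at most $M$, and changing the sign of $\omega$ conjugates them.

*Step 1: $A$ and $B$ differ at most frequencies in $[-1/\sigma,1/\sigma]$.*

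The function $F(s)=\sum_{x\ge0}(a-b)(x)\chi(x)e^{-sx}$ is analytic in the right half plane, continuous on its closure, and bounded by $M$. Also $F(\mathrm i\omega)=A(\omega)-B(\omega)$.

Let $s_0$ attain $\|a-b\|_\sigma$. By (2), $1-\chi(x)\le\varepsilon_0$ for $0\le x\le q\tau/10$. Thus
$$|F(s_0)|\ge e^{-E}-2\sigma(\varepsilon_0+e^{-q/10})\ge e^{-E}/2 .$$
Since $\ln|F|$ is subharmonic and bounded above, the integral of the nonnegative function $\ln(M/|F(\mathrm i\omega)|)$ against the Poisson kernel of $s_0$ is at most $\ln(M/|F(s_0)|)\le4E$. This kernel is at least $\sigma/40$ for $|\omega|\le1/\sigma$.

Put $\delta=e^{-800E}$, and call $\omega\in[-1/\sigma,1/\sigma]$ *good* if $|A(\omega)-B(\omega)|\ge\delta$. By the last paragraph, the other points of this interval have measure at most $1/(5\sigma)$. Consequently there is a good $\xi_0\ge0$. Moreover, for every $\xi\in[0,1/\sigma]$ there is an $\omega_\xi$ such that both $\omega_\xi$ and $\omega_\xi-\xi$ are good.

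*Step 2: products of small total frequency.*

Suppose the conclusion of the lemma fails. We claim that whenever $2\le r\le4$ and $|\omega_1+\dots+\omega_r|\le1/\tau$,
$$\Big|\prod_jA(\omega_j)-\prod_jB(\omega_j)\Big|\le\zeta:=e^{-5000E}.\tag{3}$$

Expand the difference as a sum over $x_1,\dots,x_r$. Put $x=\max_jx_j$ and $t_j=x-x_j$. Terms with $x<0$ vanish. If some $t_j$ exceeds $(\ln2)/\lambda$, then one of the $r$ points is remote. These terms contribute at most $4M^4\sqrt{\varepsilon_0}$.

At most $M^4$ vectors $t$ remain, and their entries are at most $CE\tau$. For each of them and all $x\ge0$,
$$\prod_j\chi(x-t_j)=\prod_jQ(e^{\lambda t_j}e^{-\lambda x}).$$
This is a polynomial in $e^{-\lambda x}$ of weight at most $28^{4q}$, with all exponents between $q$ and $8q$. The sum over $x$ is therefore a combination of values of the transform of $a^t-b^t$ at points $l\lambda+\mathrm i\sum_j\omega_j$ with $q\le l\le8q$. Its modulus is at most $28^{4q}\|a^t-b^t\|_\tau$.

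Altogether, the left side of (3) is at most $4M^4\sqrt{\varepsilon_0}+M^428^{4q}e^{-CE}$. For large $C$ this is at most $\zeta$.

*Step 3: the contradiction.*

By (3), $|A(\omega)|^2$ and $|B(\omega)|^2$ differ by at most $\zeta$. Hence $|A(\omega)|\ge\delta/3$ for every good $\omega$. Let $\zeta'=\zeta(3/\delta)^4$ and
$$\beta(\xi)=\frac{B(\omega_\xi)B(\xi-\omega_\xi)}{A(\omega_\xi)A(\xi-\omega_\xi)}.$$
With two factors, (3) gives $|\beta(0)-1|\le\zeta'$. With four factors it gives $|\beta(\xi)\overline{\beta(\xi')}-1|\le\zeta'$ whenever $|\xi-\xi'|\le1/\tau$. Comparing this with the case $\xi=\xi'$, we get $|\beta(\xi)-\beta(\xi')|\le3\zeta'$. At most $\tau$ such steps lead from $0$ to $\xi_0$, so $|\beta(\xi_0)-1|\le4\tau\zeta'$.

Finally, with three factors (3) gives $|A(\xi_0)-B(\xi_0)\overline{\beta(\xi_0)}|\le\zeta'$. Thus
$$|A(\xi_0)-B(\xi_0)|\le(1+4M\tau)\zeta'<\delta,$$
although $\xi_0$ is good. □

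### 3.2 The Statistics of a Word

Let $J=\lceil\sqrt{\log k}\,\rceil$. We call a quantity *modest* if it is at most $2^{O(J)}$. Define
$$\sigma_j=4\cdot2^{jJ},\qquad E_j=(2C)^j\lceil C+\ln\sigma_J\rceil,\qquad \eta_j=e^{-E_j}\qquad(0\le j\le J),$$
$$\Lambda_j=E_{j+1}\sigma_{j+1}\quad(0\le j<J),\qquad H=5E_J\sigma_J,\qquad\eta=2^{-100E_J},\qquad\varepsilon=2^{-1000E_J}.$$
Then $\sigma_J\ge4k$ and $H<e^{2E_J}$. Both $E_J$ and the ratios $\Lambda_j/\sigma_j$ are modest; $J$ was chosen to balance these two.

For $j<J$ let $N_j=\lceil(2000\Lambda_j/\sigma_j)^2\ln(1/\varepsilon)\rceil$, which is modest, and
$$\kappa_j(u)=\frac1{Z_j}\left(1-\Big(\frac{u-\sigma_j/2}{1000\Lambda_j}\Big)^2\right)^{N_j}.$$
Here $Z_j\ge1$ is chosen so that $\kappa_j(0)+\dots+\kappa_j(\sigma_j)=1$. Let $\varphi_j$ equal $\kappa_j$ on $\{0,\dots,\sigma_j\}$ and vanish at all other integers. By the choice of $N_j$,
$$0\le\kappa_j(u)\le1\quad\text{and}\quad|\varphi_j(u)-\kappa_j(u)|\le\varepsilon\qquad\text{for integers }|u|\le999\Lambda_j.\tag{4}$$

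We attach to a surface word $w$ of length at most $k$ a family of sequences, its *signals*. Positions are numbered from 0.

1. For each $\gamma\in\Gamma$ there is a signal of level 0. It equals 1 at the positions where $w$ has the letter $\gamma$, and 0 at all other integers.
2. For each signal $f$ of level $j<J$ and each delay vector $t$ with entries at most $\Lambda_j$, there is a signal of level $j+1$,
$$\Psi_tf=(\varphi_j*f)^t,$$
where $*$ denotes convolution.

The indexing of the signals does not depend on $w$, and there are $n\cdot2^{\text{modest}}$ of them. Every signal takes values in $[0,1]$. It vanishes outside $[0,H]$, since $k+2\sum_j\Lambda_j\le H$. Its value at $x$ depends only on the positions of $w$ up to $x$.

The *statistics* of $w$ are the numbers
$$\sum_xf(x)\,(x/H)^l,\tag{5}$$
where $f$ is a signal of level $J$ and $0\le l\le500E_J$.

### 3.3 Recovering a Word from its Statistics

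**Lemma 2:** *There is a deterministic procedure which, given rational numbers within $\eta$ of the statistics of a word $w$ of length at most $k$, returns $w$. On every input its running time is $2^{\text{modest}}$ times a polynomial in the length of the input.*

**Proof:** We recover $w$ from left to right. Suppose that the letters before position $P\le k$ are known. Then all signals are known before $P$.

For a sequence $D$ that vanishes before $P$, write $\|D\|_{(j)}=\|D(P+\cdot)\|_{\sigma_j}$. An *estimate* of a signal $f$ of level $j$ is a finitely supported sequence $g:\mathbb Z\to[0,1]$ that agrees with $f$ before $P$ and satisfies $\|f-g\|_{(j)}\le\eta_j/10$. We compute estimates of all the signals, starting from the top level.

*Level $J$.* By linear programming, find a sequence $g$ with values in $[0,1]$ and support in $[0,H]$ that agrees with $f$ before $P$, and whose sums (5) are within $\eta$ of the given numbers. One exists, namely $f$.

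For $s$ in the region defining $\|\cdot\|_{\sigma_J}$ we have $|s|H\le45E_J$ and $|e^{sP}|\le e^2$. Expanding $e^{-sx}$ in powers of $x/H$ gives
$$\|f-g\|_{(J)}\le e^2\big(2\eta\, e^{45E_J}+(H+1)4^{-500E_J}\big)\le\eta_J/10 .$$

*From level $j+1$ to level $j$.* Let $f$ be a signal of level $j$, and let $g:\mathbb Z\to[0,1]$ agree with $f$ before $P$. We first show:

$$\text{if }\ \|\Psi_tf-\Psi_tg\|_{(j+1)}<\eta_{j+1}\ \text{ for all } t,\ \text{ then }\ \|f-g\|_{(j)}\le\eta_j/10.\tag{6}$$

Since $\varphi_j$ is a probability distribution on $[0,\sigma_j]$, we have $|\widehat{\varphi_j}(s)|\ge e^{-8}\cos\frac12>e^{-9}$ on the region defining $\|\cdot\|_{\sigma_j}$. So if the conclusion of (6) fails, then $\|\varphi_j*f-\varphi_j*g\|_{(j)}\ge e^{-(E_j+12)}$. As $C(E_j+12)\le E_{j+1}$, Lemma 1 with $\tau=\sigma_{j+1}$ yields a $t$ that violates the hypothesis. This proves (6).

Next we build a short list of candidates for $g$. Write $\Lambda=\Lambda_j$ and $N=N_j$. The *moments* of $g$ are
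$$\sum_{u=0}^{2\Lambda}g(P+u)\,\Big(\frac u{2\Lambda}\Big)^l,\qquad0\le l\le2N.$$
Take a grid of spacing $2^{-N}\varepsilon$ in $[0,2\Lambda+1]^{2N+1}$. It has $2^{\text{modest}}$ points. For each point, use linear programming to look for a sequence $g$ with values in $[0,1]$ that agrees with $f$ before $P$, vanishes after $P+2\Lambda$, and has moments within $2^{-N}\varepsilon$ of that point. If there is such a sequence, put one on the list.

Some candidate $g$ has all its moments within $2^{1-N}\varepsilon$ of those of $f$. For $0\le x\le2\Lambda$, the function $\kappa_j(x-u)$ is a polynomial in $u/(2\Lambda)$ of degree $2N$ and weight at most $2^N$. By (4), the sequences $\varphi_j*f$ and $\varphi_j*g$ therefore differ by at most $(2\Lambda+3)\varepsilon$ on $[P,P+2\Lambda]$. Hence, for all $t$,
$$\|\Psi_tf-\Psi_tg\|_{(j+1)}\le2\sigma_{j+1}\big(4(2\Lambda+3)\varepsilon+e^{-2E_{j+1}}\big)\le\eta_{j+1}/10.\tag{7}$$

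We now test each candidate $g$. For every $t$, compute to within $\eta_{j+1}/10$ the distance in $\|\cdot\|_{(j+1)}$ between $\Psi_tg$ and the known estimate of $\Psi_tf$. The transforms involved are $O(H^2)$-Lipschitz, so $2^{\text{modest}}$ evaluations suffice. Accept $g$ if all the results are at most $\eta_{j+1}/2$. The candidate in (7) is accepted. Every accepted candidate satisfies the hypothesis of (6), and so is an estimate of $f$.

*Level 0.* If $g$ is an estimate of a signal $f$ of level 0, then the choice $s=2$ gives
$$|f(P)-g(P)|\le\eta_0/10+\sum_{x\ge1}e^{-2x}<1/2 .$$
Rounding reveals $f(P)$. This determines the letter at $P$, or shows that the word has ended.

On other inputs a search may fail, or the result may not describe a word of length at most $k$. The procedure then returns the empty word. □

### 3.4 Computing the Statistics without an Alignment

We describe a homomorphism $h$ by variables with values 0 and 1. For $0\le l\le k$, the variable $X_{c,l}$ indicates that $|h(c)|=l$. For $0\le o<k$, the variable $Y_{c,o,\gamma}$ indicates that $h(c)$ has the letter $\gamma$ at position $o$.

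**Lemma 3:** *Given a lexical word $v$ of length at most $k$ and the index of a statistic, one can compute a rational polynomial $p$ in these variables such that:*

1. *If $|h(v)|\le k$ and (1) holds for the factors of $v$, then $p(h)$ is within $\eta/4$ of that statistic of $h(v)$.*
2. *The degree of $p$ and the logarithm of its weight are at most some $d=\sqrt\rho\cdot2^{O(J)}$.*

*The computation takes time $(nk)^{O(d)}$.*

**Proof:** Let $v=c_1\cdots c_m$ and $\ell_i=|h(c_i)|=\sum_l lX_{c_i,l}$. Since signals extend beyond the end of the word, we add a final block of $\ell_{m+1}=H+1$ blanks.

A *slot* is a pair $\pi=(i,o)$ with $1\le i\le m+1$ and $0\le o\le H$. It is *used* if $o<\ell_i$. Its position is
$$x(\pi)=\ell_1+\dots+\ell_{i-1}+o .$$
The used slots, in lexicographic order, have positions $0,1,\dots,|h(v)|+H$. There are at most $2H$ of them. Both $x(\pi)$ and the indicator that $\pi$ is used are polynomials of degree at most one.

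*A cutoff polynomial.* Fix a level $j<J$. Write $\Lambda=\Lambda_j$, $\nu=\lceil\sqrt\rho\,\rceil$ and $R=100\nu^2\Lambda$. The Fejér kernel defines a polynomial $F$ of degree $\nu-1$ by
$$F(R\sin^2\alpha)=\Big(\frac{\sin\nu\alpha}{\nu\sin\alpha}\Big)^2=1-\frac2{\nu^2}\sum_{0\le a,b<\nu}\sin^2((a-b)\alpha).$$
For $0<z\le R$ these formulas give $0\le F(z)\le\min(1,100\Lambda/z)$. The second one, together with $|\sin l\alpha|\le|l\sin\alpha|$, gives $F(z)\ge1-z/(300\Lambda)$ on $[0,R]$.

Let $S=T_q\circ F$, where $q$ is the least integer with $e^{-q/400}\nu^{4N_j}\le\varepsilon$. Since $\rho\le k$, this $q$ is modest. We claim that for integers $0\le t\le\Lambda$ and $0\le z\le R$,
$$|S(z)\kappa_j(z-t)-\varphi_j(z-t)|\le2\varepsilon.\tag{8}$$
For $z\le2\Lambda$ this follows from (2) and (4). For $z>2\Lambda$ we have $\varphi_j(z-t)=0$. If $2\Lambda<z\le200\Lambda$, we use (4) and $0\le S\le1$. If $z>200\Lambda$, we use $S(z)\le e^{-q/400}$ and $|\kappa_j(z-t)|\le\nu^{4N_j}$.

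*Pairs of slots.* Let $\pi'=(i',o')$ precede or equal $\pi=(i,o)$, and put $z=x(\pi)-x(\pi')$. For $0\le t\le\Lambda$ we define a polynomial $G_t(\pi,\pi')$ with the following property whenever $\pi$ is used. Its value is zero if $\pi'$ is not used, and is within $2\varepsilon$ of $\varphi_j(z-t)$ if $\pi'$ is used.

If $i'=i$, take the constant $\varphi_j(o-o'-t)$. Otherwise let $u=c_{i'+1}\cdots c_{i-1}$, so that
$$z=(\ell_{i'}-o')+|h(u)|+o .$$
There are two cases, and the student can tell them apart without knowing $h$.

If $o>2\Lambda$ or $\theta|u|-1>2\Lambda$, take $G_t=0$. This is exact, since by (1) we have $z>2\Lambda$ whenever $\pi'$ is used.

In the remaining case take
$$G_t=I\cdot S(z)\,\kappa_j(z-t),$$
where $I$ is the indicator of $1\le\ell_{i'}-o'\le2\Lambda$, a polynomial of degree at most one. If $I=0$, then either $\pi'$ is not used or $z>2\Lambda$, so the value zero is correct. If $I=1$, then (1) gives
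$$0\le z\le4\Lambda+\rho(2\Lambda+2)\le R,$$
and (8) applies.

*Signals.* We define polynomials $p_f(\pi)$ that approximate $f(x(\pi))$ at used slots. At level 0 we take the appropriate variable $Y_{c_i,o,\gamma}$, or zero if $i=m+1$ or $o\ge k$. For a signal $f$ of level $j$ and a delay vector $t=(t_1,\dots,t_r)$, we take
$$p_{\Psi_tf}(\pi)=\prod_{a=1}^r\ \sum_{\pi'\le\pi}G_{t_a}(\pi,\pi')\,p_f(\pi').\tag{9}$$

Let $e_j$ be the largest error at level $j$ at a used slot. Then $e_0=0$. If $e_j+8H\varepsilon\le1$, each sum in (9) is within $e_j+8H\varepsilon$ of $(\varphi_j*f)(x(\pi)-t_a)$, and so $e_{j+1}\le15(e_j+8H\varepsilon)$. By induction, $e_J\le9\cdot15^JH\varepsilon$.

For the statistic (5), let $p$ be the sum over all slots of $p_f(\pi)(x(\pi)/H)^l$, each multiplied by the indicator that $\pi$ is used. Its error is at most $2H\cdot2^{500E_J}e_J\le\eta/4$.

*Size.* Each $G_t$ has degree $\sqrt\rho\cdot2^{O(J)}$. The same bound holds for the logarithm of its weight, because $F$ has weight $2^{O(\nu)}$ and the linear form $z$ has weight $H^{O(1)}$. The number of slots is $H^{O(1)}$. Thus each use of (9) multiplies the degree and the logarithm of the weight by at most four, and adds $\sqrt\rho\cdot2^{O(J)}$. There are $J$ levels, and the final sum adds only a modest amount. This proves part 2.

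The same recursion provides a common denominator of $\sqrt\rho\cdot2^{O(J)}$ bits that is independent of $v$. The time bound follows by expanding all the polynomials into monomials. □

### 3.5 The Algorithm

**Proof of Theorem 1:** Let $\mathcal N=(nk)^{O(d)}$ be the number of monomials of degree at most $d$, and let $W=2^d$. Identify a polynomial with its vector of coefficients. Then $p(h)=\langle p,\mu^*\rangle$, where $\mu^*\in\{0,1\}^{\mathcal N}$ lists the values of the monomials at the teacher's homomorphism.

The student keeps a vector $\mu$, initially zero, and corrects it by the relaxation method [1]. On receiving $v$ it proceeds as follows.

1. Compute the polynomial $p$ of Lemma 3 for every statistic.
2. Give the numbers $\langle p,\mu\rangle$ to the procedure of Lemma 2, and answer with its output.
3. After an error, compute the statistics of the correct word. Find one whose value $y$ satisfies $|y-\langle p,\mu\rangle|>\eta$, and set
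$$\mu\leftarrow\mu+\operatorname{sign}\big(y-\langle p,\mu\rangle\big)\,\frac{\eta}{2W^2}\,p .$$

The statistic sought in step 3 exists, since otherwise the answer would have been correct by Lemma 2. By Lemma 3, the number $\langle p,\mu^*-\mu\rangle$ has the same sign as $y-\langle p,\mu\rangle$, and its absolute value exceeds $3\eta/4$. The Euclidean norm of $p$ is at most $W$. So the update decreases the squared distance from $\mu$ to $\mu^*$ by at least
$$\frac{3\eta^2}{4W^2}-\frac{\eta^2}{4W^2}=\frac{\eta^2}{2W^2}.$$
Initially this squared distance is at most $\mathcal N$. The number of errors is therefore at most
$$2\mathcal NW^2/\eta^2\le n^{\sqrt\rho\cdot2^{O(J)}}.$$
All updates have a common denominator, so Lemmas 2 and 3 give a bound of the same form on the number of bit operations per round.

It remains to dispense with the knowledge of $k$, $\rho$ and $\theta$. In (1) we may assume $1/k\le\theta\le k+1$. At the price of a constant factor in $k$ and $\rho$, all three may be taken to be powers of two. The student tries such triples in order of increasing cost. It abandons a triple when a word is too long or the error bound is exceeded. A correct triple is never abandoned. The number of triples that precede it is polylogarithmic in its value of $d$, so the form of the bound is unchanged. □

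### 3.6 The Degree Cannot Be Lowered

We now show that $2^{\Theta(\sqrt{\log k})}$ is the true complexity of telling two words apart under all alignments.

Let $v$ consist of distinct letters, and let $w_0\ne w_1$ be binary words. Consider the homomorphisms in which every letter has an image of length one or two. A *separator of order $d$ and weight $W$* is a function $\sum_i\alpha_i\psi_i(h)$ with the following properties. Each $\psi_i$ takes values in $[0,1]$ and depends on the images of at most $d$ letters, and $\sum_i|\alpha_i|\le W$. The function is at least $1$ whenever $h(v)=w_0$, and at most $-1$ whenever $h(v)=w_1$.

**Theorem 2:** *All such $v,w_0,w_1$ of length at most $k$ have a separator with $d+\log W\le2^{O(\sqrt{\log k})}$. For some of them, every separator has $d+\log W\ge2^{\Omega(\sqrt{\log k})}$.*

The construction is in the spirit of Dudík and Schulman [7], who proved a lower bound of the same form for counts of subsequences.

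**Proof:** By Lemma 2, some statistic of $w_0$ differs from that of $w_1$ by more than $2\eta$. Take its polynomial from Lemma 3, with $\theta=1$ and $\rho=2$. Subtracting the mean of the two values and multiplying by $\pm2/\eta$ gives the upper bound.

For the lower bound let $I$ be large, and put $d=2^I$, $\ell=d^3$ and $M=128d\ell^4$. We have $(\ell^d+1)^d<2^\ell$. Hence two distinct 0–1 sequences $g_0,g_1$ supported on $\{0,\dots,\ell-1\}$ have the same sums $\sum_ug(u)u^r$ for all $0\le r<d$. The polynomial
$$\Delta(z)=\sum_u(g_0(u)-g_1(u))z^u$$
is then divisible by $(1-z)^d$. The quotient has weight at most $\ell^{d+1}$, since each division by $1-z$ replaces the coefficients by partial sums. For $M'\ge M/2$ and $|z|=1$ it follows that
$$|\Delta(z)|\,\Big|\frac{1+z}2\Big|^{M'}\le\ell^{d+1}2^d\max_{x\ge0}x^de^{-M'x^2/2}\le\ell^{d+1}2^d\Big(\frac d{M'}\Big)^{d/2}\le4^{-d}.\tag{10}$$

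For $j=0,\dots,I$ we construct distinct words $U_0^j,U_1^j$ of equal length. Each comes with a random factorization into the same fixed number of pieces of length one or two. For any fewer than $2^j$ indices, the two joint distributions of the corresponding pieces will be within total variation distance $\delta_j$. We start with $U^0_0=0$, $U_1^0=1$ and $\delta_0=0$.

To factor $U_b^{j+1}$, draw independent fair bits $s_1,\dots,s_M$ and let $y$ be their sum. Then write the following blocks in order.

1. For $i=1,\dots,M$, the word $(U_0^j)^{1+s_i}$, cut into $|U_0^j|$ pieces of length $1+s_i$.
2. For $u=-M,\dots,\ell-1$, an independent random factorization of $U^j_{g_b(u+y)}$.
3. The blocks of item 1 again, with $1-s_i$ in place of $s_i$.

Whatever the bits are, this spells $0^{2M}g_b(0)\cdots g_b(\ell-1)0^{2M}$, with $U_0^j,U_1^j$ substituted for $0,1$. We define $U_b^{j+1}$ to be this word.

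Suppose that fewer than $2^{j+1}$ pieces are observed. At most one block of item 2 contains $2^j$ or more of them; call it *heavy*. Replace each of the other observed blocks of item 2 by an independent factorization of $U_0^j$. For each $b$, this changes the observed distribution by at most $d\delta_j$.

Now condition on the bits $s_i$ of the observed blocks of items 1 and 3. Then $y$ is a constant plus a sum of $M'\ge M-d$ fair bits. The observation depends on $b$ only through the bit $g_b(u+y)$ of the heavy block, if there is one. The two probabilities that this bit equals 1 differ by a coefficient of $\Delta(z)((1+z)/2)^{M'}$. By (10), this is at most $4^{-d}$ in absolute value.

We may thus take $\delta_{j+1}=2d\delta_j+4^{-d}$, and so $\delta_I\le2^{-d}$.

Let $w_b=U_b^I$, and let $v$ have one letter for each piece. The expectations of a separator under the two distributions differ by at least 2. If its order is less than $d$, they also differ by at most $W\delta_I$, and so $W>2^d$. The words have length at most $(4M+\ell)^I=2^{O(I^2)}$, which allows $I=\Omega(\sqrt{\log k})$. □

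### 3.7 Discussion

Itai's algorithm for larger alphabets maintains a homomorphism consistent with the data. Finding one is NP-hard [8]. With examples of the form $(cc'c'',a)$ it is the positive one-in-three satisfiability problem. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(n)}$ [9], although the distortion of these examples is constant.

Our student has cost $2^{n^{o(1)}}$ whenever $k$ is polynomial in $n$ and $\rho=n^{o(1)}$. It may make many more errors than information alone requires, and it need never find the homomorphism. Thus the exchange of errors for time that Itai found for one output letter is available for every output alphabet.

## 4 Learning Transducers

Most morphological rules depend on context. Call a transformation *$m$-local* if the word written for each lexical letter is determined by a fixed window of $m$ consecutive lexical positions around it. Positions outside the word hold a boundary symbol, and lexical words may carry an end marker. This class contains the input strictly local functions of [5], and it allows right contexts as well. Distortion is defined by (1), with $h(u)$ standing for the part of the output written for the factor $u$.

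**Theorem 3:** *Under the assumptions of Theorem 1, $m$-local transformations can be learned at cost $n^{m\sqrt\rho\cdot2^{O(\sqrt{\log k})}}$. Deterministic transducers with $s$ states, whose transitions are known and whose outputs are unknown, can be learned at cost $(sn)^{\sqrt\rho\cdot2^{O(\sqrt{\log k})}}$.*

**Proof:** The student replaces each lexical letter by the contents of its window. The transformation becomes a homomorphism on at most $(n+1)^m$ letters, with the same distortion, and Theorem 1 applies. In the second case the student pairs each letter with the state in which it is read. □

One might hope to treat surface contexts in the same way, since the student sees the surface word too. Without an alignment this fails. Call a deterministic transducer *surface conditioned* if, after every transition, its state is the last letter it has written. Such transducers compute output strictly local functions [6].

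**Theorem 4:** *Learning Boolean formulas reduces, with polynomial overhead, to learning surface conditioned transducers with five states in which every transition writes between one and nine letters.*

**Proof:** Consider a formula in the variables $x_1,\dots,x_N$. By Barrington's theorem [2], it is computed by a list of $r$ instructions, where $r$ is polynomial in its size. Each instruction selects one of two permutations of $\{0,\dots,4\}$ according to one variable. The product of the selected permutations sends 0 to the value of the formula. By padding with trivial instructions, we may assume that $r$ is known.

Encode an assignment as the lexical word of length $rN$ that lists the triples $(j,i,x_i)$, for $j\le r$ and $i\le N$, in lexicographic order of $(j,i)$. The transducer starts in state 0. On reading $(j,i,x_i)$ it applies instruction $j$ if that instruction reads variable $i$, and otherwise it keeps its state. When passing from state $p$ to state $p'$, it writes the letters $p+1,p+2,\dots,p'+5$, reduced modulo 5.

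Each transition writes between one and nine letters, and the last of them is the new state. The whole output is the prefix of $1234012340\cdots$ of length $5rN$ plus the value of the formula. Predicting the output is thus equivalent to predicting that value. □

Kearns and Valiant [12] reduced the inversion of RSA to the learning of Boolean formulas. So a bound like that of Theorem 1 for these transducers, whose distortion is at most nine, would invert RSA on $N$-bit moduli in time $2^{N^{o(1)}}$.

## 5 Conclusions

When insertions and runs of deletions are of bounded length, morphological rules with bounded lexical contexts can be learned from arbitrary unaligned examples in subexponential time. The constants in our proof are very large, and the result is a statement about complexity rather than a practical method.

Three questions remain. Theorem 2 limits our approach but not all students, and quasi-polynomial cost may be attainable by other means. With unrestricted distortion Theorem 1 gives only $n^{k^{1/2+o(1)}}$, and we do not know whether the exponent can be made $k^{o(1)}$ there too. Finally, our error bound depends on $k$. We have not settled Itai's question of whether some student, however slow, has an error bound that depends on $n$ alone.
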